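\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\widetilde G}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{Connectivity of Bounded Sets with Few Active Quadratic Constraints
in Randomized Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local tests for Kuhn-Tucker invexity require a connected feasible set. We
study the cost of checking this requirement. Let $F\subset\R^n$ be defined by
$m$ non-strict quadratic inequalities with $L$-bit coefficients and lie in the
ball of radius $2^L$. Suppose either that $m=\ell$, or that the
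Mangasarian-Fromovitz qualification holds and at most $\ell$ constraints are
active at each feasible point. We give a randomized algorithm that counts the
connected components of $F$, and decides whether two feasible points lie in
the same one, in time $L^{O(1)}2^{O(\ell^2\log^4(n+m))}$. For sets defined by
$\ell$ quadratic inequalities, the earlier bounds were doubly exponential in
$\ell$ or exponential in $n$. Under the second hypothesis we also show that
KT-invexity for a quadratic objective is decidable in deterministic polynomial
time when $\ell$ is fixed.
\end{abstract}

\section*{Notations}
\begin{tabular}{ll}
$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix.\\
$t_+$ & $\max(t,0)$.\\
$\smin(H)$ & smallest singular value of $H$.\\
$H_J$ & the columns of $H$ with indices in $J$.\\
$\nu$ & $n+m$, the number of variables plus the number of constraints.\\
$O(\cdot)$ & a bound with an absolute constant.\\
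component & connected component.
\end{tabular}

\section{Introduction}

A local solver stops at a point satisfying the Karush-Kuhn-Tucker (KKT)
conditions. Its answer can be trusted when the problem has the following
property.

\begin{definition}[\cite{martin}]
A problem is \emph{Kuhn-Tucker invex} (KT-invex) when all of its KKT points
are globally optimal.
\end{definition}

Bestuzheva and Hijazi \cite{bh} derive KT-invexity of regular two-dimensional
problems from a local condition, boundary-invexity, together with the
hypothesis that the feasible set is connected. They leave the verification of
this hypothesis as an open direction. Connectivity plays the same role in
every dimension (see Proposition~\ref{prop:pass}). We study its complexity for
quadratic constraints, the class in which their boundary problems are
tractable.

Connectivity of a semialgebraic set can be decided with roadmaps
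\cite{canny,book}. Even the fastest constructions \cite{br,ss} take time
exponential in the number $n$ of variables, also for quadratic constraints.
Other approaches use gradient trajectories \cite{hong} or semidefinite
certificates of disconnectedness \cite{hms}.

For a small number $\ell$ of quadratic constraints, Barvinok \cite{barvinok}
showed that feasibility is tractable. Grigoriev and Pasechnik \cite{gp} find a
point in every component with $n^{O(\ell)}$ operations, but do not determine
which of these points share a component. To our knowledge, the best bound for
counting the components is $n^{2^{O(\ell)}}$, obtained by Basu, Pasechnik and
Roy \cite{bpr09} through the computation of all Betti numbers. Basu
\cite{survey} asked whether the exponent can be made polynomial in $\ell$.

For bounded sets, we obtain the bound $n^{O(\ell^2\log^3 n)}$ with a
randomized algorithm, for $\ell\le n$ and with no regularity assumption. This
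improves on both earlier bounds when $C\log\log n\le\ell\le\sqrt n/\log^3n$,
for a suitable constant $C$. For example, with $\ell=\log^2 n$ the running
time drops from exponential to quasi-polynomial. The result falls short of a
full answer to Basu's question by the factor $\log^3 n$ in the exponent, and
for a constant number of constraints the algorithm of \cite{bpr09} remains
faster.

The method also handles any number of quadratic constraints, provided that
they satisfy a constraint qualification and at most $\ell$ of them are active
at each feasible point. An example is a ball with many exclusion zones, at
most $\ell$ of whose boundaries meet at a point. For this class we know of no
earlier bound that is subexponential in $n$, even for fixed $\ell$.

The core of the proof is a fast descent method for a penalty function. We
first optimize half of the variables recursively. The resulting point solves a
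linear system determined by $\ell$ multipliers, so it belongs to a family
parametrized by these multipliers and roughly the other half of the variables.
On this family the constraints are again quadratic in the remaining variables,
and a second recursive call descends within it. The families do not change
between rounds and have few critical values. This bounds the number of rounds
independently of the accuracy.

Several ingredients come from earlier work. Halving the dimension through
fibers and critical loci is the idea of \cite{br,ss}. Elimination of variables
by a linear solve is used in \cite{golub,gp}, and joining critical points by
monotone paths in \cite{hong}. Enumeration of small active sets is used for
optimization in \cite{bm}.

Section~\ref{sec:setting} states the assumptions and the results we quote.
Section~\ref{sec:penalty} replaces the constraints by a penalty, and
Section~\ref{sec:split} develops the descent method. Section~\ref{sec:main}
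proves the main theorem. Section~\ref{sec:app} returns to KT-invexity and
power networks, and Section~\ref{sec:end} concludes.

\section{Sets with few active constraints}\label{sec:setting}

Consider the problem
\begin{equation}\label{qcp}\tag{QCP}
\max\ f(x)\quad\text{s.t.}\quad g_i(x)\le0\quad(i=1,\dots,m),\qquad x\in\R^n,
\end{equation}
where $n\ge2$ and the $g_i$ are polynomials of degree at most two with integer
coefficients of at most $L$ bits. We assume that the feasible set $F$ lies in
the open ball $\|x\|<2^L$. An integer $1\le\ell\le m$ is given, and one of the
following holds.
\begin{enumerate}
\item[(A1)] $m=\ell$.
\item[(A2)] At every $x\in F$ at most $\ell$ constraints are active, and the
Mangasarian-Fromovitz qualification holds: some $d$ satisfies
$\nabla g_i(x)\cdot d<0$ for all active $i$.
\end{enumerate}
Under (A1) the set may be singular, and an equation can be written as two
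inequalities.

We append the constraint $\|x\|^2\le4^L$, which is never active on $F$, and
under (A1) we increase $\ell$ by one. This changes $L,m,\ell$ by at most
constant factors, and we keep their names. Running times count bit operations.

\subsection{Results from real algebraic geometry}

\begin{theorem}[\cite{gp}]\label{th:gp}
Let $q_1,\dots,q_k$ be polynomials of degree at most two in at most $\nu$
variables, and let $P$ be a polynomial of degree $d$ in $k$ variables, all
with $\tau$-bit integer coefficients. A finite set meeting every component of
$\{P(q_1,\dots,q_k)=0\}$ can be computed in time $\tau^{O(1)}(d\nu)^{O(k)}$.
Its points are given by real univariate representations of degree
$(d\nu)^{O(k)}$ and bit size $\tau(d\nu)^{O(k)}$.
\end{theorem}

We use the standard consequences of such representations \cite{book}. At an
output point, a polynomial of bounded degree with $\tau$-bit coefficients is
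either zero or at least $2^{-\tau(d\nu)^{O(k)}}$ in modulus. Signs,
comparisons and rational approximations can be computed in polynomial time.

\begin{theorem}[\cite{bpr10}]\label{th:betti}
Let $Z\subset\R^k\times\R^N$ be defined by $r$ equations and non-strict
inequalities, each of degree at most $d$ in the first $k$ variables and at
most two in the last $N$. Then $Z$ has at most $(2rNd)^{O(k+r)}$ components.
\end{theorem}

\begin{theorem}[{\cite[Chapters 13--16]{book}}]\label{th:low}
Consider quantifier-free formulas of length $s$ in $k$ variables, whose
polynomials have degree at most $d\ge2$ and $\tau$-bit coefficients.
\begin{enumerate}
\item For a set defined by such a formula, time
$\tau^{O(1)}s^{O(k)}d^{O(k^2)}$ suffices to compute a point in each component,
and to decide whether two $\tau$-bit rational points lie in the same
component.
\item If all but two variables are quantified, in two blocks, the resulting
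planar set has a quantifier-free description in which the number of
polynomials and their degrees are $(sd)^{O(k^2)}$, whatever the coefficients.
\end{enumerate}
\end{theorem}

Two points in one component of a semialgebraic set are joined in it by a
piecewise $C^1$ path \cite{book}.

\subsection{Sample points and KKT values}

\begin{lemma}\label{lem:sample}
A finite subset of $F$ meeting every component of $F$ can be computed in time
$L^{O(1)}\nu^{O(\ell)}$.
\end{lemma}
\begin{proof}
For each set $I$ of at most $\ell$ indices, apply Theorem~\ref{th:gp} to
$V_I=\{\sum_{i\in I}g_i^2=0\}$ and keep the feasible outputs. In a component
$C$ of $F$, choose a point $x$ whose active set $I$ is maximal. Along a path
in $V_I$ starting at $x$, no other constraint can reach zero: the first such
point would lie in $C$ and have a larger active set. Hence $C$ contains the
component of $V_I$ through $x$.
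\end{proof}

\begin{lemma}\label{lem:kkt}
Assume (A2), and let $f$ be quadratic with $L$-bit integer coefficients. The
values of $f$ at the KKT points of \eqref{qcp} form a finite set, computable
in time $L^{O(1)}\nu^{O(\ell^2)}$. Each nonzero value is at least
$2^{-L\nu^{O(\ell^2)}}$ in modulus.
\end{lemma}
\begin{proof}
For $|I|\le\ell$, let $Z_I$ be the set of $(x,y)\in\R^n\times\R^I$ with
\[
\sum_{i\in I}g_i(x)^2+\Big\|\nabla f(x)-\sum_{i\in I}y_i^2\nabla g_i(x)\Big\|^2=0 .
\]
The left side is a polynomial of bounded degree in $O(\ell^2)$ quadratics: the
$g_i$, the $y_i^2$, and the dot products of the gradients. So
Theorem~\ref{th:gp} applies, and its outputs with $x\in F$ are KKT points.
Along a path in $Z_I$ we have $df=\sum y_i^2\,dg_i=0$, so $f$ is constant on
each component of $Z_I$.

Among the KKT points with a given value, choose one whose active set $I$ is
maximal. As in Lemma~\ref{lem:sample}, a component of $Z_I$ containing a lift
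of this point projects into $F$. That value is therefore found.
\end{proof}

\section{Replacing the constraints by a penalty}\label{sec:penalty}

From now on $F$ is nonempty, which Lemma~\ref{lem:sample} can test. Put
\[
\Psi(x)=\sum_{i=1}^m g_i(x)_+^4,\qquad \Psi_I(x)=\sum_{i\in I}g_i(x)^4 .
\]
The function $\Psi$ is semialgebraic and $C^3$, and its sublevel sets are
compact. At a point where $I$ is the set of positive constraints, $\Psi$ and
$\Psi_I$ agree up to second order.

\begin{lemma}\label{lem:thick}
There is $\eps_0=2^{-L\nu^{O(\ell^2)}}$ with the following property. Let
$\mathcal O$ be the union of the components of $\{\Psi\le\eps_0\}$ that meet
$F$. Then at most $\ell$ of the $g_i$ are positive at any point of
$\mathcal O$, and distinct components of $F$ lie in distinct components of
$\mathcal O$.
\end{lemma}
\begin{proof}
For a set $J$ of $\ell+1$ indices write $g_J=\sum_{j\in J}g_j$. Under (A1)
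there is no such set. Under (A2) each $g_J$ is negative on $F$, and its
maximum on $F$ is attained at a KKT point. By Lemma~\ref{lem:kkt}, there is
$\mu=2^{-L\nu^{O(\ell^2)}}$ such that $F$ lies in the open set
\[
E=\{x:\ g_J(x)<-\mu\ \text{ for all } J\}.
\]
A quadratic $g_J$ has at most one critical value, a rational number with
$L\nu^{O(1)}$ bits. Decreasing $\mu$, we may assume that $-\mu$ is a regular
value of every $g_J$. At any point of $\overline E$, at most $\ell$
constraints are positive.

Call $s$ \emph{exceptional} if it is a critical value of some $\Psi_I$ with
$|I|\le\ell$, either on $\R^n$ or on a hypersurface $\{g_J=-\mu\}$. The
corresponding critical sets are given by $\|\nabla\Psi_I\|^2=0$ and by
$(g_J+\mu)^2+\|\nabla\Psi_I-y\nabla g_J\|^2=0$. These equations have bounded
degree in $O(\ell^2)$ quadratics, and $\Psi_I$ is constant on each component
of their solution sets. By Theorem~\ref{th:gp}, we can take
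$\eps_0=2^{-L\nu^{O(\ell^2)}}$ so that $(0,\eps_0]$ contains no exceptional
value.

We use two observations. First, by compactness, the component of a point in
$\{\Psi\le s\}$ is the intersection of its components in $\{\Psi\le s'\}$ over
$s'>s$. Thus the least levels used below exist. Second, suppose that a path in
$\{\Psi\le s\}$ has endpoints below level $s$ and meets no critical point at
level $s$. Flowing along $-\nabla\Psi$ then gives a path in $\{\Psi<s\}$ with
the same endpoints.

Suppose that $\mathcal O\not\subset E$. Let $s\in(0,\eps_0]$ be the least
level for which a path in $\{\Psi\le s\}$ leads from $F$ out of $E$. Stop the
path at its first point $x\notin E$, so that $g_J(x)=-\mu$ for some $J$. The
path lies in $\overline E$ and $s$ is not exceptional, so it meets no critical
point at level $s$. If $\Psi(x)=s$, then $x$ is not critical for $\Psi$ on
$\{g_J=-\mu\}$ either, and we extend the path by a short arc in this
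hypersurface along which $\Psi$ strictly decreases. The second observation now
contradicts the minimality of $s$. Hence $\mathcal O\subset E$.

Finally, let two points of $F$ lie in one component of $\mathcal O$, and let
$s$ be the least level at which they are joined. There is no critical point in
$\mathcal O\setminus F$, so the second observation forces $s=0$.
\end{proof}

\section{Splitting the variables in two}\label{sec:split}

The recursion introduces parameters on which the quadratics depend rationally.

\begin{definition}
A function $G$ of $w=(u,x)\in\R^p\times\R^N$ has \emph{type} $(p,N,D)$ if
\[
G(w)=q_0(w)+\sum_{i=1}^m q_i(w)_+^4,\qquad q_i(u,x)=\frac{\hat q_i(u,x)}{\pi(u)},
\]
where $\hat q_i$ and $\pi$ are polynomials over $\mathbb Q$ of degree at most
$D$ in $u$, each $\hat q_i$ has degree at most two in $x$, and $\pi\ge1$ and
$q_0\ge0$ everywhere. A point is \emph{sparse} if at most $\ell$ of
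$q_1,\dots,q_m$ are positive there.
\end{definition}

Throughout this section $p+N\le\nu^2$, and we write $S=\nu(D+1)$.

\subsection{Values at almost stationary points}

The next lemma is a quantitative Sard theorem in the sense of Yomdin
\cite{yomdin}. Its second half follows the curve-length method of \cite{dk}.

\begin{lemma}\label{lem:sard}
Let $G$ have type $(p,N,D)$. Its values at the sparse points with $\|w\|\le R$
and $\|\nabla G(w)\|\le\eps$ are covered by $S^{O(p+\ell)}$ intervals, each of
length at most $\eps R\,2^{S^{O(1)}}$.
\end{lemma}
\begin{proof}
For $|I|\le\ell$ put $G_I=q_0+\sum_{i\in I}q_i^4$ and
$Z=\{\|w\|\le R,\ \|\nabla G_I\|\le\eps\}$. It suffices to cover $G_I(Z)$ for
each of the at most $S^\ell$ sets $I$. Introduce the variables
\[
t_i=q_i\quad(i\in I),\qquad
s_j=\partial_{u_j}q_0+\sum_{i\in I}4t_i^3\,\partial_{u_j}q_i\quad(j=1,\dots,p).
\]
Then $Z$ is homeomorphic to the set defined by these equations and by
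\[
\|w\|^2\le R^2,\qquad
\|s\|^2+\Big\|\nabla_xq_0+\sum_{i\in I}4t_i^3\nabla_xq_i\Big\|^2\le\eps^2 .
\]
After clearing denominators, these are at most $p+\ell+2$ conditions of degree
at most two in $x$ and $O(D+1)$ in $(u,t,s)$. By Theorem~\ref{th:betti},
$G_I(Z)$ is a union of $S^{O(p+\ell)}$ intervals.

For $c\in G_I(Z)$, let $w(c)$ be the lexicographically least point of the
compact set $Z\cap\{G_I=c\}$. The graph of each coordinate of $w(c)$ is
defined by a formula with the quantifiers $\exists w\,\forall w'$. By part~2
of Theorem~\ref{th:low}, it lies on a plane curve of degree $2^{S^{O(1)}}$ and
has a description of that size. So, apart from finitely many points, $G_I(Z)$
splits into $2^{S^{O(1)}}$ intervals on which every coordinate of $w(c)$ is
$C^1$ and monotone. On such an interval,
$1=\nabla G_I\cdot\dot w\le\eps\|\dot w\|$. Its length is thus at most
$2(p+N)R\eps$. Summing bounds the total length of $G_I(Z)$.
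\end{proof}

\subsection{Rank of the Lagrangian Hessian}

A random diagonal term keeps the corank small throughout a family with few
parameters. A similar determinant estimate for one matrix appears in
\cite{fg}.

\begin{lemma}\label{lem:rank}
Let $\Lambda\ge1$, $\eta,\beta\in(0,1)$ and $k>\kappa\ge2a+2$. Let
$M_1,\dots,M_K$ map a subset of the ball of radius $\Lambda$ in $\R^a$ to
symmetric $k\times k$ matrices, with norms and Lipschitz constants at most
$\Lambda$. Put
\[
t=\frac{\beta}{3K(9\Lambda^2)^a(20\Lambda/\eta)^k},\qquad
\delta=\Big(\frac{t}{10\Lambda}\Big)^k .
\]
Let $\Delta$ be diagonal, with independent entries drawn uniformly from
$[1,2]$ and rounded within $[1,2]$ with error at most $t/2$. With probability
at least $1-\beta$, for all $j$ and $v$ the matrix $H=M_j(v)+2\eta\Delta$ has
a set $J$ of $k-\kappa$ columns with $\smin(H_J)\ge\delta$.
\end{lemma}
\begin{proof}
Fix $j,v$ and consider the entries before rounding. Gaussian elimination
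gives, almost surely, $\det H=\prod_i(2\eta\Delta_{ii}+\xi_i)$, where $\xi_i$
depends only on the preceding diagonal entries. For every $\xi$ we have
$\mathbb E|2\eta\Delta_{ii}+\xi|^{-1/2}\le2/\sqrt\eta$. Hence
$\mathbb E|\det H|^{-1/2}\le(4/\eta)^{k/2}$.

If $\kappa$ singular values are at most $3t$, then
$|\det H|\le(3t)^\kappa(5\Lambda)^k$. By Markov's inequality this has
probability at most $(3t)^{a+1}(20\Lambda/\eta)^{k/2}$. The domain has a
$(t/\Lambda)$-net of at most $(3\Lambda^2/t)^a$ points. A union bound over the
net and over $j$ gives a failure probability of at most $\beta$.

Passing from the net to an arbitrary $v$ changes $H$ by at most $t$, and so
does the rounding. Outside the failure event, every $H$ therefore has at least
$r=k-\kappa$ singular values above $t$. By the Cauchy-Binet formula,
$\sum_{|J|=r}\det(H_J^TH_J)$ is the $r$th elementary symmetric function of the
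squared singular values. Some term is thus at least $2^{-k}t^{2r}$. Since
$\|H\|\le5\Lambda$, this $J$ satisfies $\smin(H_J)\ge\delta$.
\end{proof}

\subsection{The descent procedure}

Put $h=\lceil\log_{3/2}\nu\rceil$ and $\kappa=2h\ell+2$. The procedure
$\textsc{Descend}(G,z,\eps)$ receives a function of type $(p,N,D)$, a rational
point $z$ and a rational $\eps\in(0,1)$. Let
\[
\Omega(G,z,\eps)=\text{the component of $z$ in }\{G\le G(z)+\eps\}.
\]
The procedure looks for a point $y\in\Omega(G,z,\eps)$ with
$\|\nabla G(y)\|\le\eps$. It may abort, and it does so whenever a recursive
call aborts.

Let $B$ bound the bit sizes of $z$, $\eps$ and the coefficients of $G$,
written over a common denominator. A recursive call is given a value of $B$ at
least as large as that of its parent. We call a number \emph{short} if it has
$BS^{O(1)}$ bits. The scalar parameters below are short powers of two, chosen
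in the order in which they appear. Since $\pi\ge1$, the $q_i$ and their
derivatives of bounded order have short upper bounds on any ball of short
radius.

\paragraph{Regularization.}
Take $A\ge G(z)+1$, then
$\eta\le\min\{\eps/(8+8\|z\|^2),\ \eps^2/(64A)\}$ and $R\ge\sqrt{A/\eta}$. For
a diagonal matrix $\Delta$ with entries in $[1,2]$, specified below, let
\[
\tG=G+\eta\,(\|u\|^2+x^T\Delta x).
\]
Write $\tilde q_0$ for $q_0$ plus the added term. We have $G\le\tG$ and
$\tG(z)\le G(z)+\eps/4$. Moreover,
\begin{equation}\label{eq:reg}
\tG(w)\le A\quad\Longrightarrow\quad
\|w\|\le R\ \text{ and }\ \|\nabla\tG(w)-\nabla G(w)\|\le4\sqrt{\eta A}\le\eps/2 .
\end{equation}

\paragraph{Base case: $N\le8\kappa$.}
Let $\Delta$ be the identity, and let $\Sigma$ be the set of sparse points
with $\tG\le\tG(z)+\eps/4$. Listing the possible sets of positive $q_i$
describes both $\Sigma$ and $\Sigma\cap\{\nabla\tG=0\}$ by formulas of length
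$\nu^{O(\ell)}$. Using Theorem~\ref{th:low}, compute a point in each component
of the latter set. Round each to a short point $y$, so closely that
$\|\nabla\tG(y)\|\le\eps/2$ and $\tG$ varies by at most $\eps/4$ on the
joining segment. Return a point $y$ that lies in the component of $z$ in
$\Sigma$, and abort if there is none.

\paragraph{The families used when $N>8\kappa$.}
Split $x=(x',x'')$ with $x''\in\R^{\lfloor N/2\rfloor}$, and split $\Delta$
into $\Delta',\Delta''$ accordingly. For a set $I$ of $\ell$ indices and
$\omega\in\R^I$, write
\begin{equation}\label{eq:lin}
\nabla_{x''}\Big(\tilde q_0+\sum_{i\in I}\omega_iq_i\Big)=Hx''+b,\qquad
H=M_I(u,\omega)+2\eta\Delta''.
\end{equation}
Here $M_I$ is symmetric and independent of $x$ and $\Delta$, and $b$ is affine
in $x'$. If $I$ contains the indices $i\ge1$ of all positive $q_i(w)$, and
\begin{equation}\label{eq:mult}
\omega_i=4\,q_i(w)_+^3\qquad(i\in I),
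\end{equation}
then \eqref{eq:lin} equals $\nabla_{x''}\tG(w)$.

Choose a ball $\mathcal B\subset\R^{p+\ell}$ about the origin, of short
radius, containing all $(u,\omega)$ obtained from \eqref{eq:mult} with
$\|w\|\le R$. Choose $\Lambda\ge R+1$ that bounds this radius, the norms and
Lipschitz constants of the $M_I$ on $\mathcal B$, and the first two
derivatives of $\tG$ on $\|w\|\le R+1$ for every $\Delta$.

Let $\Delta'$ be the identity. Draw $\Delta''$ as in Lemma~\ref{lem:rank} for
the maps $M_I$, with $\beta=2^{-B}$, and let $\delta$ be a short lower bound
for the constant given there. We check below that $\kappa\ge2(p+\ell)+2$. Take
\[
\gamma\le\frac{\eps^2}{64\Lambda},\qquad \rho\le\frac{\gamma\delta^2}{6\Lambda^2}.
\]

Let $J$ consist of all but $\kappa$ of the coordinates of $x''$, and let
$\bar x$ denote the coordinates of $x$ outside $J$. Write
$Hx''+b=H_Jx_J+\bar b$, where $\bar b$ is affine in $\bar x$. Define
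$\Phi_{I,J}(u,\omega,\bar x)=(u,x)$ by completing $\bar x$ with
\[
x_J=-(H_J^TH_J+\rho\,\mathrm{Id})^{-1}H_J^T\bar b ,
\]
and put
\[
\Gamma_{I,J}=\tG\circ\Phi_{I,J}+\gamma\Lambda^{-2}\|\omega\|^2 .
\]
The map $\Phi_{I,J}$ is defined everywhere and is affine in $\bar x$. By
Cramer's rule, its coefficients have the polynomial denominator
\[
\det\big(\rho^{-1}(\pi H_J)^T(\pi H_J)+\pi^2\,\mathrm{Id}\big)\ge1 .
\]
Thus $\Gamma_{I,J}$ has short coefficients and type
\begin{equation}\label{eq:type}
\big(p+\ell,\ \lceil N/2\rceil+\kappa,\ O(N(D+1))\big).
\end{equation}
The set $\{\Gamma_{I,J}\le A\}$ lies in the ball of radius
$R+\Lambda\sqrt{A/\gamma}$. Choose $\eps_1\le\min(\gamma,\rho)$ so small that
Lemma~\ref{lem:sard}, applied to $\Gamma_{I,J}$ with this radius and accuracy
$\eps_1$, gives intervals shorter than $\gamma$. Let $T$ be the resulting
bound on the total number of intervals over all pairs $(I,J)$.

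\paragraph{The rounds.}
Start with $w=z$. As long as $\|\nabla\tG(w)\|>\eps/2$, do the following.
\begin{enumerate}
\item Set $w_1=w-\nabla\tG(w)/\Lambda$.
\item Fix the coordinates $u,x'$ of $w_1$. Call \textsc{Descend} on $\tG$ as a
function of $x''$, starting from $w_1$ with accuracy $\eps_1$. Let $w_2$ be
the resulting point.
\item Choose a set $I$ of $\ell$ indices containing those of all positive
$q_1(w_2),\dots,q_m(w_2)$, and compute $\omega$ from \eqref{eq:mult} at $w_2$.
Find by enumeration a set $J$ with $\smin(H_J)\ge\delta$. Abort if $I$ or $J$
does not exist.
\item Let $z_1=(u,\omega,\bar x)$, with $u$ and $\bar x$ taken from $w_2$.
Compute $y=\textsc{Descend}(\Gamma_{I,J},z_1,\eps_1)$.
\item Replace $w$ by a point within $\gamma/\Lambda$ of $\Phi_{I,J}(y)$, taken
from a fixed grid of short mesh.
\end{enumerate}
When the loop ends, return $w$. Abort if it has not ended after $T$ rounds.

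\begin{lemma}\label{lem:descent}
Let $G$ have type $(0,n,0)$. Then $\textsc{Descend}(G,z,\eps)$ takes time
$B^{O(1)}2^{O(\ell^2\log^4\nu)}$. Any point $y$ that it returns lies in
$\Omega(G,z,\eps)$ and satisfies $\|\nabla G(y)\|\le\eps$. If all points of
$\Omega(G,z,\eps)$ are sparse, it aborts with probability at most
$2^{-B+O(\ell\log^4\nu)}$.
\end{lemma}
\begin{proof}
\textbf{Depth.}
The call in Step~2 has type $(0,\lfloor N/2\rfloor,0)$, and the call in Step~4
has type \eqref{eq:type}. For $N>8\kappa$ we have
$\lceil N/2\rceil+\kappa\le2N/3$. So a call at depth $j$ has $N\le(2/3)^jn$
and $p\le j\ell$. The depth is at most $h$, and outside the base case
$p+\ell\le h\ell$. This gives $\kappa\ge2(p+\ell)+2$, and $p+N\le\nu^2$
throughout.

\textbf{The returned point.}
We prove the assertion on $y$ for all calls, by induction on $N$. In the base
case it follows from the construction and \eqref{eq:reg}.

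Otherwise, suppose that a round begins at a point $w$ in the component of $z$
in $\{\tG\le\tG(z)\}$. The segment from $w$ to $w_1$ has length at most one,
$\tG$ decreases along it, and
\[
\tG(w_1)\le\tG(w)-\frac{\|\nabla\tG(w)\|^2}{2\Lambda}\le\tG(w)-8\gamma .
\]
By induction, $w_1$ is joined to $w_2$ within $\{\tG\le\tG(w)-7\gamma\}$, and
the vector $e=H_Jx_J+\bar b=\nabla_{x''}\tG(w_2)$ has norm at most $\eps_1$.
The points $w_2$ and $\Phi_{I,J}(z_1)$ differ only in the coordinates in $J$,
by
\[
(H_J^TH_J+\rho\,\mathrm{Id})^{-1}(H_J^Te+\rho x_J).
\]
This vector has norm at most
$(5\Lambda\eps_1+\rho\Lambda)/\delta^2\le\gamma/\Lambda$. Hence
$\tG\le\tG(w)-6\gamma$ on the segment between them. As $\|\omega\|\le\Lambda$,
we get $\Gamma_{I,J}(z_1)\le\tG(w)-5\gamma$.

The map $\Phi_{I,J}$ is continuous and $\tG\circ\Phi_{I,J}\le\Gamma_{I,J}$. It
therefore sends $\Omega(\Gamma_{I,J},z_1,\eps_1)$ to a connected subset of
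$\{\tG\le\tG(w)-4\gamma\}$. The rounding in Step~5 raises $\tG$ by at most
$\gamma$ along a segment. Writing $w^+$ for the next iterate, we have
\begin{equation}\label{eq:drop}
\Gamma_{I,J}(y)\le\tG(w)-4\gamma,\qquad \tG(w^+)\le\Gamma_{I,J}(y)+\gamma .
\end{equation}
All the paths just described stay in $\{\tG\le\tG(w)\}$. So every iterate lies
in the component of $z$ in $\{\tG\le\tG(z)\}$, which is contained in
$\Omega(G,z,\eps)$. The stopping rule and \eqref{eq:reg} give the gradient
bound.

\textbf{Running time.}
By \eqref{eq:type}, $S\le2^{O(\log^2\nu)}$ in every call. A call has at most
$\nu^{\ell+\kappa}$ pairs $(I,J)$, and $p+\ell=O(\ell\log\nu)$. So
$T\le2^{O(\ell\log^3\nu)}$, and the total number of calls is
$2^{O(\ell\log^4\nu)}$.

Each iterate, and each returned point, is either the input or a short rounded
point. Bit sizes therefore do not accumulate between rounds, and $B$ grows by
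a factor $S^{O(1)}$ from a call to its children. Over the whole recursion it
grows by a factor $2^{O(\log^3\nu)}$. The polynomials have $S^{O(p+1)}$
coefficients and can be computed by interpolation. A base case has
$k=O(\ell\log\nu)$ variables, degree $2^{O(\log^2\nu)}$ and formula length
$\nu^{O(\ell)}$. By Theorem~\ref{th:low} it costs
$B^{O(1)}2^{O(\ell^2\log^4\nu)}$. Multiplying by the number of calls gives the
stated time.

\textbf{Aborting.}
Call an input \emph{valid} if all points of its set $\Omega$ are sparse. We
saw that the sets $\Omega$ of both recursive calls are mapped into that of
their parent, and the values of $q_1,\dots,q_m$ are preserved. So the children
of a valid call are valid.

A valid base case does not abort. Indeed, the component of $z$ in
$\{\tG\le\tG(z)+\eps/4\}$ is compact and lies in $\Sigma$. A minimizer of
$\tG$ on it is a critical point. The component of $\Sigma\cap\{\nabla\tG=0\}$
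through this minimizer contains a sample point with the same value, and the
rounding of that sample point passes the test.

Now take a valid call with $N>8\kappa$ whose children do not abort and whose
$\Delta''$ satisfies the conclusion of Lemma~\ref{lem:rank}. Step~3 always
succeeds. Each point $y$ from Step~4 is sparse and satisfies
$\Gamma_{I,J}(y)\le A$ and $\|\nabla\Gamma_{I,J}(y)\|\le\eps_1$. Thus
$\Gamma_{I,J}(y)$ lies in one of the $T$ intervals, which were fixed before
the first round. By \eqref{eq:drop}, these values fall by at least $3\gamma$
from one round to the next. No interval is used twice, so at most $T$ rounds
occur.

Each $\Delta''$ is drawn after the input of its call is fixed, and fails with
conditional probability at most $2^{-B}$. A union bound over the calls
finishes the proof.
\end{proof}

\section{Connectivity of the feasible set}\label{sec:main}

\subsection{A graph on the critical points}

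The letters $R,\eta,\Lambda,\delta,\eps$ now denote new parameters. Let
$R=2^L+1$, so that $\|x\|\le R$ on $\{\Psi\le\eps_0\}$. For $a\in[0,1]^n$ put
\[
\varphi(x)=\Psi(x)+\eta\|x-a\|^2,\qquad \eta=\frac{\eps_0}{4(R+n)^2},\qquad
U=\mathcal O\cap\{\varphi\le\eps_0/2\}.
\]
The function $\varphi$ has type $(0,n,0)$ and is at most $\eps_0/4$ on $F$.
The compact set $U$ is a union of components of $\{\varphi\le\eps_0/2\}$, and
$F\subset U\subset\mathcal O$. By Lemma~\ref{lem:thick}, all points of $U$ are
sparse, and two points of $F$ are connected in $F$ exactly when they are
connected in $U$. Let $\Lambda\ge1$, with $\log\Lambda=O(L+\log\nu)$, bound
the first three derivatives of $\varphi$ on $\|x\|\le R+1$ for all $a$.

\begin{lemma}\label{lem:morse}
There is $\delta=2^{-L\nu^{O(\ell^2)}}$ with the following property. Draw $a$
uniformly from $[0,1]^n$ and round it with error at most $\delta^2$. With
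probability at least $9/10$, every $x$ with $\|x\|\le R$ and
$\|\nabla\varphi(x)\|\le\delta^2$ satisfies
$\smin(\nabla^2\varphi(x))\ge\delta$.
\end{lemma}
\begin{proof}
Write $\nabla\varphi=Q-2\eta a$, where $Q(x)=\nabla\Psi(x)+2\eta x$. The set
$X=\{\|x\|\le R:\ \smin(\nabla^2\varphi(x))<\delta\}$ does not depend on $a$.
Cover it by at most $(3R/\delta)^n$ balls of radius $\delta$ centered in $X$.
On each ball, $Q$ is within $\Lambda\delta^2$ of its linearization at the
center. The $2\delta^2$-neighborhood of the image of the ball therefore lies
in a box with $n-1$ sides $O(\Lambda\delta)$ and one side
$O(\Lambda\delta^2)$. Before rounding, $2\eta a$ falls into one of these boxes
with probability at most $\delta\cdot O(R\Lambda/\eta)^n$. This is below
$1/10$ for a $\delta$ of the stated size. Rounding moves $2\eta a$ by at most
$\delta^2$.
\end{proof}

Assume the conclusion of Lemma~\ref{lem:morse}, and put
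\[
r=\frac{\delta}{2\Lambda},\qquad \eps=\frac{\min(\eps_0,\ \delta r^2)}{64}.
\]

\paragraph{Vertices.}
The vertices are the sparse critical points of $\varphi$ with
$\varphi\le\eps_0/2$. They include all critical points in $U$. A vertex whose
set of positive constraints is $I$ is a nondegenerate critical point of
$\Psi_I+\eta\|x-a\|^2$. It is thus an isolated zero of
$\|\nabla\Psi_I+2\eta(x-a)\|^2$, a polynomial of bounded degree in $O(\ell^2)$
quadratics. Theorem~\ref{th:gp} and sign tests list all vertices in time
$L^{O(1)}\nu^{O(\ell^2)}$. There are $\nu^{O(\ell^2)}$ of them.

\paragraph{Landing at a critical point.}
Suppose that $\|y\|\le R$ and $\|\nabla\varphi(y)\|\le\eps$. The map
$x\mapsto x-\nabla^2\varphi(y)^{-1}\nabla\varphi(x)$ is a $\frac12$-contraction
of the ball of radius $r$ about $y$, and it moves $y$ by at most
$\eps/\delta$. This ball thus contains exactly one critical point, at distance
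at most $2\eps/\delta\le r/4$ from $y$. On the segment joining them, $\varphi$
varies by at most $6\Lambda\eps^2/\delta^2\le\eps$.

Given a point $z$ with $\varphi(z)+3\eps\le\eps_0/2$, round it with error at
most $\eps/\Lambda$ and run \textsc{Descend} on $\varphi$ with accuracy
$\eps$. Unless the run aborts, it identifies a critical point $\lambda(z)$ in
the component of $z$ in $\{\varphi\le\varphi(z)+3\eps\}$. If $z\in U$, the
sparsity hypothesis of Lemma~\ref{lem:descent} holds and $\lambda(z)$ is a
vertex.

\paragraph{Edges.}
If a vertex $x$ is not a local minimizer, its Hessian has an eigenvalue at
most $-\delta$. Compute a unit vector $v$ with
$v^T\nabla^2\varphi(x)v\le-\delta/2$. Taylor's formula gives
\begin{equation}\label{eq:arc}
\varphi(x+tv)\le\varphi(x)-\delta t^2/8\qquad(|t|\le r).
\end{equation}
Join $x$ to $\lambda(x+rv)$ and to $\lambda(x-rv)$, omitting an edge if the
run aborts or its result is not a vertex. Since $3\eps<\delta r^2/8$, the
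point $\lambda(x\pm rv)$ lies in the component of $x\pm rv$ in
$\{\varphi<\varphi(x)\}$.

\begin{lemma}\label{lem:graph}
Suppose that no run started in $U$ aborts. Two vertices in $U$ are connected
in the graph if and only if they lie in the same component of $U$.
\end{lemma}
\begin{proof}
Every edge joins two points in one component of $\{\varphi\le\eps_0/2\}$. This
proves the ``only if'' part.

For the converse we use induction over the critical values $c$. The claim is
that vertices in one component of $U\cap\{\varphi\le c\}$ are connected in the
graph. By Morse theory for $C^3$ functions \cite{palais}, the components do
not change between critical values. Passing the level $c$ attaches one cell
for each critical point $x$ at that level, of dimension equal to its index.

A cell of dimension zero creates a component whose only vertex is $x$. A cell
of dimension at least two has a connected boundary and merges no components.
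By \eqref{eq:arc} it is attached to the lower component containing $x+rv$, and
$x$ has an edge to a vertex of that component.

At a point of index one, the set $\{\varphi<c\}$ has two local branches. They
correspond to the two halves of the cone on which the Hessian is negative. The
vectors $v$ and $-v$ lie in opposite halves. By \eqref{eq:arc}, the cell joins
the lower components containing $x+rv$ and $x-rv$, and $x$ has an edge to a
vertex in each. In all three cases the claim is preserved.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let $F\subset\{x\in\R^n:\|x\|<2^L\}$ be defined by $m$ non-strict quadratic
inequalities with $L$-bit integer coefficients, and assume (A1) or (A2). There
is a randomized algorithm with running time
\[
L^{O(1)}\,2^{O(\ell^2\log^4(n+m))}
\]
that, with probability at least $2/3$, outputs exactly one real algebraic
point from each component of $F$. With the same time and probability, it
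decides whether two given points of $F$ with $L$-bit rational coordinates lie
in the same component.
\end{theorem}
\begin{proof}
Compute the sample points of Lemma~\ref{lem:sample}, stopping if there are
none, and add the query points. Draw $a$ and build the graph. For each sample
or query point $z$, compute $\lambda(z)$. This is allowed because $z\in U$ and
$\varphi(z)\le\eps_0/4$. Declare two points equivalent when the resulting
vertices are connected in the graph, and output one point from each class.

Suppose that the conclusion of Lemma~\ref{lem:morse} holds and no run started
in $U$ aborts. By Lemma~\ref{lem:graph}, two points are equivalent exactly
when they are connected in $U$. By Lemma~\ref{lem:thick}, this happens exactly
when they are connected in $F$.

There are $\nu^{O(\ell^2)}$ runs of \textsc{Descend}. In all of them we may
take $B=L\nu^{C\ell^2}$ with a large constant $C$. Lemma~\ref{lem:descent}
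then gives the running time, and bounds the probability that a run started in
$U$ aborts by $1/10$. We stop the computation if it exceeds the time bound,
which can happen only when the conclusion of Lemma~\ref{lem:morse} fails. The
total failure probability is at most $1/5$.
\end{proof}

Some exponential dependence on $\ell$ should be expected. A 3-CNF formula with
$n$ variables and $O(n)$ clauses is encoded by the equations $x_i^2=x_i$ and
one linear inequality per clause. Here $\ell=O(n)$, and the components are the
satisfying assignments. A running time of $L^{O(1)}2^{o(\ell)+\log^{O(1)}\nu}$
would therefore contradict the randomized Exponential Time Hypothesis
\cite{ipz}.

\section{Application}\label{sec:app}

\subsection{Kuhn-Tucker invexity}

Connectivity depends only on the constraints, so one application of
Theorem~\ref{th:main} serves all objectives. The link is a classical
mountain-pass argument (see \cite{jjt}), which we recall for completeness.

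\begin{proposition}\label{prop:pass}
Assume (A2), and let $f$ be any $C^1$ function whose KKT points in \eqref{qcp}
are all strict local maximizers. Then each component of $F$ contains exactly
one KKT point. In particular, if $F$ is connected, the problem is KT-invex.
\end{proposition}
\begin{proof}
A maximizer of $f$ on a component is a KKT point. Suppose that a component
contains two KKT points. Let $c$ be the largest level such that they lie in
one component $K$ of $F\cap\{f\ge c\}$. No point of $K$ at level $c$ is a KKT
point, since it would be isolated in $K$. By (A2) and Gordan's alternative,
each such point has a direction that strictly increases $f$ and strictly
decreases all active constraints. Patch these directions by a partition of
unity into a vector field supported near $K\cap\{f=c\}$. Its flow preserves
$F$, fixes the two KKT points and moves $K$ into $\{f>c\}$. This contradicts
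the choice of $c$.
\end{proof}

For a quadratic objective there is also a direct test, which uses only
Lemma~\ref{lem:kkt}.

\begin{corollary}
Assume (A2), and let $f$ be quadratic with $L$-bit integer coefficients.
KT-invexity of \eqref{qcp} can be decided deterministically in time
$L^{O(1)}\nu^{O(\ell^2)}$.
\end{corollary}
\begin{proof}
A global maximizer is a KKT point. So the problem is KT-invex exactly when
Lemma~\ref{lem:kkt} finds at most one value.
\end{proof}

\subsection{Power networks with few monitored limits}

Connectivity of a power flow region determines whether one operating point can
be moved to another without violating a limit \cite{ndm}. In rectangular
voltage coordinates, each of the following is one quadratic inequality: a
bound on an active or reactive injection, on a squared voltage or current
magnitude, or on an angle difference in the tangent form of \cite{bh}. A fixed
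injection counts as two bounds. A fixed reference voltage and
constant-impedance loads give linear equations.

\begin{corollary}
Consider an $N$-bus network of any topology, with rational data of total bit
size $L$. Let its operating region be defined by linear equations in the
voltages, an upper bound on $\sum_i|V_i|^2$, and $k\ge1$ bounds of the kinds
above. The components of the region can be counted, with probability at least
$2/3$, in time $(LN)^{O(1)}2^{O(k^2\log^4(N+k))}$.
\end{corollary}
\begin{proof}
Eliminate the linear equations, keeping some voltage coordinates as variables.
This increases bit sizes polynomially. Then apply Theorem~\ref{th:main} under
(A1).
\end{proof}

This is useful only when few quantities are constrained. A full Optimal Power
Flow model has $k$ of order $N$, and for it the bound gives no improvement.

\section{Conclusion}\label{sec:end}

For bounded sets defined by $\ell$ quadratic inequalities, connectivity can be
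checked in randomized time that is singly exponential in $\ell^2$ and
quasi-polynomial in the dimension. The same holds for any number of quadratic
inequalities when the Mangasarian-Fromovitz qualification holds and at most
$\ell$ of them are active at each feasible point. Three questions remain:
whether the logarithmic factors in the exponent can be removed, whether
$\ell^2$ can be replaced by $\ell$, and whether the algorithm can be made
deterministic.

\end{document}
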